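# Optimal Domain Adaptation Bounds for Ranking with List-Level Alignment

Claude

*Autonomous unpublished manuscript*

## Abstract

List-level alignment adapts a ranking model to a new domain by matching the distributions of entire lists on a feature space. The generalization bound that supports it, due to Xian et al. (2023), controls the target risk by the source risk, the minimum joint risk, and a Wasserstein distance whose coefficient is linear in the list length. We show that this bound is false as stated, and replace it with an optimal one. For every ranking metric bounded by $B$ and all $L_h$-Lipschitz heads, the coefficient $4(L_uL_yL_g+B\ell L_h)$ becomes $BL_h/\sqrt{2\pi}$. No invertibility of the feature map or smoothness of the labels is needed. The joint risk enters through a concave function, which we show to be the smallest possible. For MRR and NDCG, we obtain a sharp bound under a weaker, coordinate-wise Lipschitz condition. For NDCG, we also determine the dependence on the joint risk up to absolute constants.

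## 1 Introduction

Ranking models are often trained on one collection of queries and deployed on another for which no relevance judgments exist. *Domain-invariant representation learning* addresses this by training a feature map under which the two domains look alike. For classification, it is justified by bounds on the target risk in terms of the source risk, a distance between the feature distributions, and the smallest risk that one head can achieve on both domains (Ben-David et al., 2007; Shen et al., 2018).

Xian et al. (2023) argued that for ranking, the objects to align are whole lists, and gave a bound of the same three-term form. We know of no later improvement of it. Its alignment term grows linearly with the list length $\ell$, which is 1,000 in their reranking evaluations. It also requires Lipschitz labels and a feature map with a Lipschitz inverse.

In this paper, we determine what list-level alignment guarantees. We first observe that the existing bound can fail even under perfect alignment (Section 3). An improvement must therefore change the joint-risk term as well as the coefficient. Our main result, Theorem 4.4, does both, and has three consequences.

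First, the cost of imperfect alignment is at most $BL_hW_1/\sqrt{2\pi}$ for every bounded metric and every list length. In the case where the earlier proof applies, and for every metric and label set on which the earlier statement is true, this gives a strictly smaller coefficient (Corollary 4.5).

Second, for MRR and NDCG it suffices to control each predicted score separately. This removes a further factor of up to $\sqrt\ell$ hidden in the Euclidean distance between lists.

Third, we identify the correct dependence on the joint risk $\lambda$. For MRR with one relevant item per list, the best linear term is $2(1-1/\ell)\lambda$. For NDCG, suppose that all lists share a relevance profile with at most $k$ relevant items. The dependence on small $\lambda$ is then of order
$$\min\Big\{1,\ k\log^2(k+1)\,\lambda,\ \sqrt{\lambda\big(\log(k+1)+\log^3(1/\lambda)\big)}\Big\}.$$
Unequal profiles add an explicit term (Corollaries 4.6 and 4.7). Section 5 gives the lower bounds, and all proofs are in the appendices.

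## 2 Problem Setup

A ranking problem is a distribution $\mu$ of lists $X\in\mathcal X$ of length $\ell\ge2$ and labels $Y\in\mathcal Y$. The label set $\mathcal Y\subseteq\mathbb R^\ell_{\ge0}$ is closed under permuting coordinates. We do not require $Y$ to be a function of $X$.

A rank assignment $r\in S_\ell$ places item $i$ at position $r_i$. A ranking metric is a measurable function $u(r,y)$ that is unchanged when the items are renumbered. Its *regret* is
$$\rho(r,y)=\max_{r'\in S_\ell}u(r',y)-u(r,y),$$
and $B$ denotes a finite upper bound for $\rho$ on $S_\ell\times\mathcal Y$. If $u\ge0$, any upper bound for $u$ will do. For the next two metrics, we assume $0\notin\mathcal Y$.

**Definition 2.1 (Reciprocal Rank).** For binary $y$, $\mathrm{RR}(r,y)=\max\{1/r_i:y_i=1\}$. Its expectation is the MRR.

**Definition 2.2 (NDCG).** Let $\Lambda_j=\log_2(j+1)$, $c_j=1/\Lambda_j$ and $D_j=c_1+\dots+c_j$, with $D_0=0$. Put
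$$\mathrm{DCG}(r,y)=\sum_ic_{r_i}y_i,\qquad \bar y=\frac{y}{\max_r\mathrm{DCG}(r,y)},\qquad \mathrm{NDCG}(r,y)=\mathrm{DCG}(r,\bar y).$$

As in Xian et al. (2023), predicted scores are turned into ranks by sampling.

**Definition 2.3 (Plackett–Luce Model).** For $s\in\mathbb R^\ell$, the distribution $p_s$ on $S_\ell$ fills the positions in order, choosing each remaining item $i$ with probability proportional to $e^{s_i}$. Equivalently, it sorts the variables $e^{-s_i}E_i$ in increasing order, where the $E_i$ are independent standard exponentials (Yellott, 1977).

For a distribution $p$ on $S_\ell$, write $\rho(p,y)=\mathbb E_{R\sim p}\,\rho(R,y)$. The risk of a scorer $f:\mathcal X\to\mathbb R^\ell$ is $\mathcal R(f)=\mathbb E\,\rho(p_{f(X)},Y)$, and $\mathbb E_\mu[u(f)]$ denotes its expected utility.

**Domain Adaptation.** We are given a source $\mu_S$ and a target $\mu_T$. Scorers have the form $h\circ g$, where $g$ is a measurable map into a complete separable metric space $(\mathcal Z,d)$, and the head $h:\mathcal Z\to\mathbb R^\ell$ belongs to a class $\mathcal H$. The minimum joint risk is
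$$\lambda_g^*=\inf_{h'\in\mathcal H}\big(\mathcal R_S(h'\circ g)+\mathcal R_T(h'\circ g)\big).$$

A *coupling* is a joint law of $(Z,Y,Z',Y')$ under which $(Z,Y)$ and $(Z',Y')$ are distributed as $(g(X),Y)$ on the source and the target, respectively. Let $W_1<\infty$ be the Wasserstein-1 distance between the two laws of the list feature $g(X)$. By the gluing lemma, there is an *optimal* coupling, that is, one with $\mathbb E\,d(Z,Z')=W_1$ (Villani, 2009).

## 3 Revisiting the Bound for List-Level Alignment

We recall the existing statement and then show why it must be modified.

**Claim 3.1 (Xian et al., 2023, Theorem 4.7).** *Suppose that $0\le u\le B$ is $L_u$-Lipschitz in $y$, the labels are an $L_y$-Lipschitz function of the list, and the heads are $L_h$-Lipschitz, all in the Euclidean norm on $\mathbb R^\ell$. Suppose also that $g$ has an $L_g$-Lipschitz inverse on the support of each domain. Then, for $h\in\mathcal H$,*
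$$\mathcal R_T(h\circ g)\le\mathcal R_S(h\circ g)+4(L_uL_yL_g+B\ell L_h)\,W_1+\lambda_g^*.\tag{1}$$

**Example 3.2.** Items are pairs $(v,b)$, with $b=0$ on the source and $b=1$ on the target. Each list contains the types $v=1,2,3$ in uniformly random order. Types 1 and 2 are relevant on the source, and only type 1 is relevant on the target. The map $g$ deletes $b$, so it is an isometry on each domain and $W_1=0$. All spaces are finite, so the Lipschitz hypotheses hold.

Let $h'$ give the three types the scores $(2M,M,0)$, and let $h$ give them $(M,2M,0)$. As $M\to\infty$, the head $h'$ shows that $\lambda_g^*\to0$, and also $\mathcal R_S(h\circ g)\to0$. However, $\mathcal R_T(h\circ g)$ tends to $1/2$ for RR and to $1-1/\log_23$ for NDCG. Hence (1) fails for large $M$, whatever coefficient multiplies $W_1$. Enlarging $\mathcal H$ only decreases $\lambda_g^*$.

The proof of (1) defines a function $\epsilon_{h,g}$ on $\mathcal Z$ from the source labels, and later integrates the same function to obtain the target risk. This is legitimate if both domains are labeled by one Lipschitz function on $\mathcal Z$, which the hypotheses do not imply.

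## 4 Generalization Bound for Ranking

The example shows that two labels can share an optimal ranking and still disagree about other rankings. We measure these two properties separately.

**Definition 4.1 (Conflict and Discrepancy).** For $y,y'\in\mathcal Y$, let
$$J(y,y')=\min_r\big(\rho(r,y)+\rho(r,y')\big),\qquad \Delta(y,y')=\max_r\big(\rho(r,y')-\rho(r,y)\big).$$
A *modulus* is a continuous, concave, nondecreasing function $\Phi:[0,\infty)\to[0,\infty)$. The *modulus of $\mathcal Y$* is
$$\Phi_{\mathcal Y}(t)=\sup\{\mathbb E\,\Delta(Y,Y'):\mathbb E\,J(Y,Y')\le t\},\qquad t>0,$$
where the supremum is over finitely supported laws on $\mathcal Y^2$. We set $\Phi_{\mathcal Y}(0)=\Phi_{\mathcal Y}(0+)$.

Mixing laws shows that $\Phi_{\mathcal Y}$ is a modulus, and point masses show that $\Delta\le\Phi_{\mathcal Y}(J)$. Taking $r$ optimal for $y$ gives $0\le J\le\Delta$. For the 0-1 loss in classification, the corresponding two quantities coincide, which is why the joint risk has coefficient one there.

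We need only one of the following two assumptions.

**Assumption 4.2.** Every $h\in\mathcal H$ satisfies $\|h(z)-h(z')\|_2\le L_h\,d(z,z')$.

**Assumption 4.3.** Every $h\in\mathcal H$ satisfies $\operatorname{osc}(h(z)-h(z'))\le L_o\,d(z,z')$, where $\operatorname{osc}(a)=\max_ia_i-\min_ia_i$.

The first implies the second with $L_o=\sqrt2L_h$, but the second can be much weaker. Suppose a shared $L$-Lipschitz function scores each vector of $z=(v_1,\dots,v_\ell)$. Then Assumption 4.3 holds with $L_o=2L$ for $d(z,z')=\max_i\|v_i-v_i'\|$, whereas Assumption 4.2 may need $L_h=\sqrt\ell L$.

**Theorem 4.4.** *Fix a feature map $g$, a coupling, and a modulus $\Phi$. Put*
$$W=\mathbb E\,d(Z,Z'),\qquad \eta_\Phi=\mathbb E\big[\Delta(Y,Y')-\Phi(J(Y,Y'))\big]_+.$$

*(a) Under Assumption 4.2, for every ranking metric and all $h\in\mathcal H$,*
$$\mathcal R_T(h\circ g)\le\mathcal R_S(h\circ g)+\frac{BL_h}{\sqrt{2\pi}}\,W+\Phi(\lambda_g^*)+\eta_\Phi.$$

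*(b) Under Assumption 4.3, for RR or NDCG and all $h\in\mathcal H$,*
$$\mathcal R_T(h\circ g)\le\mathcal R_S(h\circ g)+B\tanh\Big(\frac{L_oW}{4}\Big)+\Phi(\lambda_g^*)+\eta_\Phi.$$

*In particular, both bounds hold with $W=W_1$, $\Phi=\Phi_{\mathcal Y}$ and $\eta_\Phi=0$.*

Although $\Phi$ may behave like a square root near zero, the alignment error stays outside it and is charged at most linearly. Part (a) covers average precision and all cutoff metrics. Choosing $\Phi(t)=t$ gives the form of (1), with $\eta_\Phi$ as the missing term. The comparison with (1) is as follows.

**Corollary 4.5.** *Assume the hypotheses of Claim 3.1.*

*(i) If both domains are labeled by the same $L_yL_g$-Lipschitz function of $Z$, then*
$$\mathcal R_T(h\circ g)\le\mathcal R_S(h\circ g)+\Big(2L_uL_yL_g+\frac{BL_h}{\sqrt{2\pi}}\Big)W_1.$$

*(ii) If Claim 3.1 is true for all problems with a given metric and label set, then for these it remains true with the coefficient of $W_1$ replaced by $BL_h/\sqrt{2\pi}$.*

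We next make the bound explicit for the two standard metrics. Both corollaries hold under Assumption 4.3 for any optimal coupling.

**Corollary 4.6 (Bound for MRR).** *Let $A,A'$ be the sets of relevant items of $Y,Y'$. Then*
$$\mathbb E_{\mu_T}[\mathrm{RR}(h\circ g)]\ge\mathbb E_{\mu_S}[\mathrm{RR}(h\circ g)]-\Big(1-\frac1\ell\Big)\Big(\tanh\frac{L_oW_1}4+2\lambda_g^*+\mathbb P(\emptyset\ne A\cap A'\ne A)\Big).$$
*The last probability is zero if each source list has exactly one relevant item.*

For NDCG, let $n_y(t)=|\{i:\bar y_i>t\}|$, and define the *profile distance*
$$\sigma(y,y')=\int_0^\infty D_{|n_y(t)-n_{y'}(t)|}\,dt.$$
It depends only on how many items have each grade, and not on which items they are. It is at most the $\ell_1$ distance between the sorted versions of $\bar y$ and $\bar y'$. Define also
$$\kappa_k=\frac{1-c_\ell}{c_k-c_{k+1}},\qquad \omega_k(t)=\min\Big\{1,\ k\Lambda_k^2\,t,\ \sqrt{t\big(\Lambda_k+\ln^3(e^3/t)\big)}\Big\}\quad(0<t\le1),$$
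with $\omega_k(0)=0$ and $\omega_k(t)=1$ for $t>1$.

**Corollary 4.7 (Bound for NDCG).** *Suppose every label vector has at most $k\le\ell$ nonzero entries, of arbitrary sizes. Then, for an absolute constant $C$,*
$$\mathbb E_{\mu_T}[\mathrm{NDCG}(h\circ g)]\ge\mathbb E_{\mu_S}[\mathrm{NDCG}(h\circ g)]-\tanh\frac{L_oW_1}4-\min\{\kappa_k\lambda_g^*,\,C\omega_k(\lambda_g^*)\}-\mathbb E\,\sigma(Y,Y').$$

For example, $\kappa_1<2.71$ for all $\ell$. Even for $k=\ell$, the list length costs at most $O\big(\sqrt{\lambda_g^*\log\ell}\big)$ in the joint-risk term. Example 3.2 shows that the final term cannot be deleted from either corollary.

## 5 Optimality of the Bound

The problems constructed for this section are finite and permutation-invariant. Their labels are functions of the lists, and their feature maps are isometries on each domain. Restoring the corresponding hypotheses of Claim 3.1 therefore does not avoid these lower bounds. Let $\mathcal Y_j$ be the set of binary vectors with exactly $j$ ones.

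**Theorem 5.1.**

*(a) Fix $u$ and $\mathcal Y$. If a continuous nondecreasing function $\Psi$ satisfies $\mathcal R_T(h\circ g)\le\mathcal R_S(h\circ g)+\Psi(\lambda_g^*)$ on all problems with $W_1=0$, then $\Psi\ge\Phi_{\mathcal Y}$.*

*(b) The constant $1/\sqrt{2\pi}$ in Theorem 4.4(a) is the best absolute constant. Precisely, for each $c<1/\sqrt{2\pi}$ there are $\ell$, a $\{0,1\}$-valued metric, $w>0$, and a sequence of problems with $L_h=1$ and $W_1=w$ such that $Y=Y'$ under an optimal coupling, $\lambda_g^*\to0$, and $\mathcal R_T(h\circ g)-\mathcal R_S(h\circ g)>cw$.*

*(c) Take RR or NDCG on $\mathcal Y_1$, and let $u_j$ be the utility when the relevant item has rank $j$. Put $B=1-u_\ell$ and $\Phi(t)=Bt/(1-u_2)$, so that $\eta_\Phi=0$. For every $\ell\ge2$ and $w\ge0$, equality in Theorem 4.4(b), with $W=W_1$, is approached by problems with $L_o=1$ and $W_1\to w$.*

On $\mathcal Y_j$ the profile distance vanishes. Together with part (a), the next result therefore shows that both joint-risk terms of Corollary 4.7 are optimal, the first exactly and the second up to a constant.

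**Proposition 5.2.** *For NDCG and $1\le k<\ell$, we have $\Phi_{\mathcal Y_k}(t)=\kappa_kt$ for all sufficiently small $t$. Moreover, for an absolute constant $c>0$,*
$$\max_{1\le j\le k}\Phi_{\mathcal Y_j}(t)\ge c\,\omega_k(t)\qquad\text{for all }t\ge0.$$

## 6 Related Work

**Domain Adaptation Bounds.** The joint risk was introduced by Ben-David et al. (2007). Extensions to other losses (Mansour et al., 2009) and to Wasserstein distances (Redko et al., 2017; Shen et al., 2018) use a triangle inequality for the loss. Crammer et al. (2008) and Wang and Mao (2023) allow it to hold up to a factor, and our condition $\Delta\le\Phi(J)$ is a nonlinear relative of that relaxation. Coupling features together with labels follows Courty et al. (2017), and the case $\Phi=0$ of our theorem is in that spirit. The ranking setup and list-level alignment are due to Xian et al. (2023). Their experimental findings are unaffected by Example 3.2.

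**Learning to Rank.** Tewari and Chaudhuri (2015) used Lipschitz continuity in the maximum norm to remove list-length factors from single-domain bounds, including for softmax-smoothed DCG@1. Our proof of part (b) writes DCG as a positive combination of top-1 choices from sublists. Decompositions over subsets appear in Ailon (2013) for polynomial position losses, and geometrically as Minkowski sums of simplices in Postnikov (2009). The $\tanh$ estimate for a single choice is known (Cohen and Fausti, 2023, Theorem 5.1).

**Moment Inequalities.** The constant in part (a) comes from a sharp upper bound on the first absolute moment of a centered sum of exponentials. Brazitikos et al. (2026) prove sharp lower bounds for higher moments of such sums. Our argument enlarges the problem to Thorin's class of gamma convolutions (see Bondesson, 1992). It then uses the unimodality theorem of Yamazato (1978) and a classical sign-change argument (Karlin, 1968).

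## 7 Conclusion

List-level alignment controls the transfer of a Plackett–Luce ranker with a coefficient independent of the list length, and without invertible features. What separates ranking from classification is the role of the labels: the joint risk must pass through a modulus, and it does not detect differences in relevance profiles. Our bounds concern population risks and, like earlier ones, contain terms that depend on the target labels. We have not determined the sharp analogue of part (b) for cutoff metrics or average precision.

## A Proofs for Section 4

We first bound the sensitivity of the Plackett–Luce model, then prove Theorem 4.4, and finally derive the corollaries. We use the following known facts.

**Fact A.1 (Self-Decomposable Laws).** The class of self-decomposable laws on $\mathbb R$ contains the Gaussian and gamma laws. It is closed under affine maps, convolution, and weak limits (Sato, 1999). Every law in it is unimodal (Yamazato, 1978).

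**Lemma A.2.** *For independent standard exponentials $E_i$ and all $a\in\mathbb R^\ell$,*
$$\mathbb E\Big|\sum_ia_i(E_i-1)\Big|\le\sqrt{2/\pi}\,\|a\|_2.$$

*Proof.* Assume $\|a\|_2=1$. We maximize over a larger, convex set of parameters and show that the maximizer is a point mass.

*Step 1: relaxation.* Let $V=UE$, where $U$ has density $2x$ on $(0,1)$ and $E$ is an independent standard exponential. For $b\in[-1,1]$, put
$$\psi_b(t)=-\frac{t^2}2\,\mathbb Ee^{itbV}=-t^2\int_0^1\frac{x\,dx}{1-ibtx}.$$
Then $\psi_0(t)=-t^2/2$, and $\psi_b(t)=-(\log(1-ibt)+ibt)/b^2$ for $b\ne0$. For $q>0$ and $b\neq0$, $e^{q\psi_b}$ is therefore the characteristic function of $b(G_\alpha-\alpha)$, where $G_\alpha$ is a gamma variable of shape $\alpha=q/b^2$. Note that $\operatorname{Re}\psi_b\le0$ and $|\psi_b(t)|\le t^2/2$.

Fix $\varepsilon>0$. For a probability measure $\nu$ on $[-1,1]$, let
$$\phi_\nu(t)=\exp\Big(-\frac{\varepsilon^2t^2}2+\int\psi_b(t)\,\nu(db)\Big).$$
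Approximate $\nu$ weakly by finitely supported measures. Lévy's continuity theorem and Fact A.1 show that $\phi_\nu$ is the characteristic function of a unimodal variable $X_\nu$. We have
$$F(\nu):=\mathbb E|X_\nu|=\frac1\pi\int_{\mathbb R}\frac{1-\operatorname{Re}\phi_\nu(t)}{t^2}\,dt.$$
Since $|1-\phi_\nu(t)|\le\min\{2,(1+\varepsilon^2)t^2/2\}$, dominated convergence makes $F$ weakly continuous. It thus attains its maximum, and from now on $\nu$ is a maximizer.

*Step 2: first-order condition.* As $|\phi_\nu(t)|\le e^{-\varepsilon^2t^2/2}$, the variable $X_\nu$ has a real-analytic density $f$ with bounded derivative. Put $K(b)=\mathbb Ef(bV)$. Fourier inversion gives
$$-\frac1\pi\int_{\mathbb R}\frac{\phi_\nu(t)\psi_b(t)}{t^2}\,dt=K(-b).$$
The Gaussian factor justifies differentiating under the integral, so for every $b\in[-1,1]$,
$$0\ge\frac{d}{d\theta}F\big((1-\theta)\nu+\theta\delta_b\big)\Big|_{\theta=0+}=K(-b)-\int K(-b')\,\nu(db').$$
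Hence $\nu$ is concentrated on the maximizers of $b\mapsto K(-b)$ in $[-1,1]$.

*Step 3: there is only one such maximizer.* Reflecting $f$ reflects $K$, so we may assume that the mode $x_0$ of $f$ is nonnegative. By unimodality and analyticity, $(x-x_0)f'(x)<0$ for almost every $x$. For $b<0$, this gives $K'(b)=\mathbb E[Vf'(bV)]>0$. For $b>0$,
$$b^2K'(b)=\int_0^\infty xf'(x)\,v(x/b)\,dx,\qquad\text{where}\quad v(x)=2\int_1^\infty e^{-xw}w^{-2}\,dw$$
is the density of $V$.

Writing $v(x)=2x\int_x^\infty e^{-w}w^{-2}dw$, we find $xv'(x)/v(x)=1-2/(e^xv(x))$. This is strictly decreasing, because $e^xv(x)$ is. Therefore, for $0<b<b'$, the ratio $Q(x)=v(x/b')/v(x/b)$ is positive and strictly increasing on $[0,\infty)$. It follows that
$$b'^2K'(b')-Q(x_0)\,b^2K'(b)=\int_0^\infty xf'(x)\,v(x/b)\big(Q(x)-Q(x_0)\big)\,dx<0.$$
So $K'(b)\le0$ implies $K'(b')<0$. Thus $K$ increases strictly up to some point of $[0,\infty]$ and decreases strictly afterwards. It has a unique maximizer on $[-1,1]$, and $\nu=\delta_b$ for some $b$.

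*Step 4: evaluation.* If $b=0$, then $F(\nu)\le\sqrt{2/\pi}+\varepsilon$. Otherwise let $\alpha=1/b^2$. Stirling's inequality $\Gamma(\alpha)\ge\sqrt{2\pi}\,\alpha^{\alpha-1/2}e^{-\alpha}$ gives
$$F(\nu)\le\varepsilon+\frac{\mathbb E|G_\alpha-\alpha|}{\sqrt\alpha}=\varepsilon+\frac{2\alpha^{\alpha-1/2}e^{-\alpha}}{\Gamma(\alpha)}\le\varepsilon+\sqrt{2/\pi}.$$
For $\nu_a=\sum_ia_i^2\delta_{a_i}$, the variable $X_{\nu_a}$ is distributed as $\sum_ia_i(E_i-1)$ plus an independent centered Gaussian. By Jensen's inequality, $\mathbb E|\sum_ia_i(E_i-1)|\le F(\nu_a)\le F(\nu)$. Let $\varepsilon\to0$. ∎

Write $\mathrm{TV}(p,q)=\max_A|p(A)-q(A)|$. For a nonempty set $I$ of items, let $\operatorname{top}_r(I)$ be its highest-ranked member under $r$. By the exponential representation, if $R\sim p_s$, then $\operatorname{top}_R(I)$ has the law $p_s^I(i)=e^{s_i}/\sum_{j\in I}e^{s_j}$ on $I$.

**Lemma A.3.** *For all $s,s'\in\mathbb R^\ell$ and nonempty $I$,*
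$$\mathrm{TV}(p_s,p_{s'})\le\frac{\|s-s'\|_2}{\sqrt{2\pi}},\qquad \mathrm{TV}(p^I_s,p^I_{s'})\le\tanh\frac{\operatorname{osc}(s-s')}4.$$

*Proof.* Let $a=s'-s$ and $A\subseteq S_\ell$. Differentiating the joint density of independent exponentials with rates $e^{s_i+\theta a_i}$ gives
$$\frac d{d\theta}p_{s+\theta a}(A)=\mathbb E\Big[\mathbf 1[R\in A]\sum_ia_i(1-E_i)\Big],\tag{2}$$
where $R$ sorts the variables $e^{-s_i-\theta a_i}E_i$. The sum has mean zero, so the right side is at most half its first absolute moment in magnitude. Apply Lemma A.2 and integrate over $\theta\in[0,1]$.

For the second bound, let $\delta=\operatorname{osc}(s-s')$. The log-odds of any nonempty proper subset of $I$ under the two laws differ by at most $\delta$. The largest increment of the logistic function over an interval of length $\delta$ occurs on $[-\delta/2,\delta/2]$, and equals $\tanh(\delta/4)$. ∎

The key point of the next lemma is that the same factor $1-\tau$ multiplies $\Delta$ and $J$. This is what keeps the alignment error outside the modulus.

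**Lemma A.4.** *Let $s,s'\in\mathbb R^\ell$ and $\tau\in[0,1]$. Suppose either that $\mathrm{TV}(p_s,p_{s'})\le\tau$, or that $u$ is RR or NDCG and $\tanh(\operatorname{osc}(s-s')/4)\le\tau$. Then for all $y,y'\in\mathcal Y$,*
$$\rho(p_{s'},y')-\rho(p_s,y)\le\tau B+(1-\tau)\Delta(y,y'),\tag{3}$$
$$\rho(p_{s'},y')+\rho(p_s,y)\ge(1-\tau)J(y,y').\tag{4}$$

*Proof.* *General metrics.* Two distributions at total variation distance at most $\tau$ have a common part of mass $1-\tau$. So there are distributions $q,q_1,q_2$ with
$$p_s=(1-\tau)q+\tau q_1,\qquad p_{s'}=(1-\tau)q+\tau q_2.$$
Both claims follow because $\rho(\cdot,y)$ is affine and every distribution $q$ satisfies
$$0\le\rho(q,y)\le B,\qquad \rho(q,y')-\rho(q,y)\le\Delta(y,y'),\qquad \rho(q,y')+\rho(q,y)\ge J(y,y').\tag{5}$$

*NDCG.* The identity
$$\frac1{\ln(1+j)}=\int_0^\infty(1+j)^{-a}\,da=\int_0^\infty\!\!\int_0^\infty\frac{x^{a-1}e^{-2x}}{\Gamma(a)}\,(e^{-x})^{j-1}\,dx\,da$$
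shows that $c_j=\int\theta^{j-1}\beta(d\theta)$ for a probability measure $\beta$ on $(0,1)$. For nonempty $I$, set
$$\alpha_I=\int(1-\theta)^{|I|-1}\theta^{\ell-|I|}\,\beta(d\theta)\ge0.$$
The sets with $\operatorname{top}_r(I)=i$ consist of $i$ and any subset of the $\ell-r_i$ items below it. By the binomial theorem, their weights sum to $\int\theta^{r_i-1}\beta(d\theta)=c_{r_i}$. Consequently,
$$\mathrm{DCG}(r,x)=\sum_I\alpha_I\,x_{\operatorname{top}_r(I)}\qquad\text{for every }x\in\mathbb R^\ell.$$

Let $\mathbf q=(q^I)_I$ be any family of distributions, with $q^I$ supported on $I$. Put $U(\mathbf q,x)=\sum_I\alpha_I\sum_{i\in I}q^I(i)x_i$. Sorting $x$ in decreasing order selects a largest entry in every $I$ at once, and sorting it in increasing order selects a smallest. Hence
$$\min_r\mathrm{DCG}(r,x)\le U(\mathbf q,x)\le\max_r\mathrm{DCG}(r,x).$$
Define $\rho(\mathbf q,y)=1-U(\mathbf q,\bar y)$, which is affine in $\mathbf q$. Taking $x=\bar y$, $x=\bar y-\bar y'$ and $x=\bar y+\bar y'$ shows that (5) holds for every family $\mathbf q$. Moreover, $\rho(p_s,y)=\rho((p_s^I)_I,y)$.

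By Lemma A.3, each pair $p_s^I,p_{s'}^I$ has a common part of mass $1-\tau$. Decomposing each pair as in the first paragraph proves (3) and (4).

*RR.* Let $A,A'$ be the supports of $y,y'$. If they intersect, then $J=0$ and (4) is trivial. Otherwise $J=1/2$. With $I$ the full list, we then have
$$\rho(p_s,y)+\rho(p_{s'},y')\ge\tfrac12\big(1-p_s^I(A)\big)+\tfrac12p_{s'}^I(A)\ge\tfrac12(1-\tau).$$

For (3), suppose first that $A\not\subseteq A'$. Rank an item of $A\setminus A'$ first and all of $A'$ last. This shows that $\Delta=\max_r\rho(r,y')\le B$. The left side of (3) is thus at most $\Delta\le\tau B+(1-\tau)\Delta$.

Now suppose $A\subseteq A'$, so that $\rho(p_{s'},y')\le\rho(p_{s'},y)$. Draw $\theta$ uniformly from $(0,1)$, and form $I$ by adding to $A$ each other item independently with probability $1-\theta$. If $N$ items precede the first relevant one under $r$, then
$$\mathbb P(\operatorname{top}_r(I)\in A)=\int_0^1\theta^N\,d\theta=\mathrm{RR}(r,y).$$
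Therefore
$$\rho(p_{s'},y)-\rho(p_s,y)=\mathbb E_I\big[p_s^I(A)-p_{s'}^I(A)\big]\le\tau\,\mathbb P(I\ne A).$$
Finally, $\mathbb P(I\ne A)=1-1/(\ell-|A|+1)=\max_r\rho(r,y)\le B$, which gives (3). ∎

*Proof of Theorem 4.4.* Define
$$\tau=\min\Big\{1,\frac{L_h\,d(Z,Z')}{\sqrt{2\pi}}\Big\}\ \text{ in case (a)},\qquad \tau=\tanh\frac{L_o\,d(Z,Z')}4\ \text{ in case (b)}.$$
By Lemma A.3 and the assumptions, Lemma A.4 applies with this same $\tau$ to every head in $\mathcal H$.

Abbreviate $\Delta=\Delta(Y,Y')$, $J=J(Y,Y')$ and $\xi=[\Delta-\Phi(J)]_+$. Concavity and $\Phi(0)\ge0$ give $(1-\tau)\Phi(J)\le\Phi((1-\tau)J)$. Applying (3) to $h$ and (4) to an arbitrary $h'\in\mathcal H$, we obtain
$$\begin{aligned}\rho(p_{h(Z')},Y')-\rho(p_{h(Z)},Y)&\le\tau B+(1-\tau)\Phi(J)+\xi\\&\le\tau B+\Phi\big((1-\tau)J\big)+\xi\\&\le\tau B+\Phi\big(\rho(p_{h'(Z)},Y)+\rho(p_{h'(Z')},Y')\big)+\xi.\end{aligned}$$
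Taking expectations and using Jensen's inequality yields
$$\mathcal R_T(h\circ g)-\mathcal R_S(h\circ g)\le B\,\mathbb E\tau+\Phi\big(\mathcal R_S(h'\circ g)+\mathcal R_T(h'\circ g)\big)+\eta_\Phi.$$
In case (a), $\mathbb E\tau\le L_hW/\sqrt{2\pi}$. In case (b), $\mathbb E\tau\le\tanh(L_oW/4)$ by concavity. Take the infimum over $h'$, using the continuity of $\Phi$. The last assertion follows from $\Delta\le\Phi_{\mathcal Y}(J)$ and the existence of an optimal coupling. ∎

*Proof of Corollary 4.5.* For (i), take $\Phi=0$ and an optimal coupling. The regret is $2L_u$-Lipschitz in $y$, so $\eta_\Phi\le2L_u\mathbb E\|Y-Y'\|_2\le2L_uL_yL_gW_1$.

For (ii), the problems in the proof of Theorem 5.1(a) satisfy the hypotheses of Claim 3.1. That proof, with $\Psi(t)=t$, gives $\Phi_{\mathcal Y}(t)\le t$. Apply Theorem 4.4(a). ∎

*Proof of Corollary 4.6.* Take $B=1-1/\ell$ and $\Phi(t)=2Bt$. If $A\subseteq A'$, then $\Delta=0$. If $A\cap A'=\emptyset$, then $\Phi(J)=B\ge\Delta$. In all other cases $\Delta\le B$. Hence $\eta_\Phi\le B\,\mathbb P(\emptyset\ne A\cap A'\ne A)$, and Theorem 4.4(b) applies. ∎

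Below, $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants. The differences $c_j-c_{j+1}$ decrease in $j$, and
$$D_j\asymp\frac j{\Lambda_j},\qquad c_j-c_{j+1}\asymp\frac1{j\Lambda_j^2}.$$
For $1\le m\le j$ with $j+m\le\ell$, define
$$J_{j,m}=\frac{2D_j-D_{j-m}-D_{j+m}}{D_j},\qquad \Delta_{j,m}=\frac{D_m-mc_\ell}{D_j},$$
and set both to zero when $m=0$. The numerator of $J_{j,m}$ equals $\sum_{i=j-m+1}^j(c_i-c_{i+m})$. This is a sum of $m^2$ differences $c_n-c_{n+1}$ with $j-m<n<j+m$. Hence
$$J_{j,m}\gtrsim\frac{(m/j)^2}{\Lambda_j}\ \text{ always},\qquad J_{j,m}\lesssim\frac{(m/j)^2}{\Lambda_j}\ \text{ if }m=1\text{ or }m\le j/2.\tag{6}$$

*Proof of Corollary 4.7.* *Step 1: reduction to binary labels.* Suppose a modulus satisfies
$$\Delta_{j,m}\le\Phi(J_{j,m})\qquad\text{for all }1\le m\le j\le k\text{ with }j+m\le\ell.\tag{7}$$
We claim that $\Delta(y,y')\le\sigma(y,y')+\Phi(J(y,y'))$, so that $\eta_\Phi\le\mathbb E\,\sigma(Y,Y')$.

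For a set $A$, let $\varrho(r,A)=D_{|A|}-\sum_{i\in A}c_{r_i}$. Given $A,A'$, put
$$j=\min\{|A|,|A'|\},\qquad n=\big||A|-|A'|\big|,\qquad m=j-|A\cap A'|.$$
The intersection has $j-m$ items and the union has $j+n+m$. Since the increments of $D$ decrease,
$$\varrho(r,A)+\varrho(r,A')\ge D_j+D_{j+n}-D_{j-m}-D_{j+n+m}\ge D_jJ_{j,m}.$$
Also,
$$\varrho(r,A')-\varrho(r,A)=D_{|A'|}-D_{|A|}+\sum_{i\in A\setminus A'}c_{r_i}-\sum_{i\in A'\setminus A}c_{r_i}\le D_n+D_j\Delta_{j,m}.$$
Here the last sum is at least $mc_\ell$. The other terms are bounded using $D_{j+n}-D_j\le D_n$ if $|A'|\ge|A|$, and $D_{m+n}\le D_m+D_n$ otherwise.

Apply these inequalities to the level sets $A_t=\{i:\bar y_i>t\}$ and $A'_t=\{i:\bar y'_i>t\}$, with parameters $j_t,n_t,m_t$. We have $\rho(r,y)=\int_0^\infty\varrho(r,A_t)\,dt$. The measure $D_{j_t}dt$ has mass at most $\int_0^\infty D_{|A_t|}dt=1$. Since $\Phi(0)\ge0$, Jensen's inequality applies to it and gives
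$$\Delta(y,y')-\sigma(y,y')\le\int_0^\infty D_{j_t}\Phi(J_{j_t,m_t})\,dt\le\Phi\Big(\int_0^\infty D_{j_t}J_{j_t,m_t}\,dt\Big)\le\Phi(J(y,y')).$$

*Step 2: the linear modulus.* Each of the $m$ terms $c_i-c_{i+m}$ in $D_jJ_{j,m}$ is at least $c_j-c_{j+1}\ge c_k-c_{k+1}$. Also $D_j\Delta_{j,m}\le m(1-c_\ell)$. So $\Phi(t)=\kappa_kt$ satisfies (7).

*Step 3: the nonlinear modulus.* Let $x=m/j$ and $t_0=x^2/\Lambda_j\le1$. Then $\Delta_{j,m}\le1$ and $\Delta_{j,m}\lesssim x\Lambda_j/\Lambda_m$. Since $x\ge1/k$,
$$x\Lambda_j/\Lambda_m\le x\Lambda_j=t_0\Lambda_j^2/x\le k\Lambda_k^2t_0.$$
Since $\Lambda_j\le\Lambda_m+\log_2(1/x)$ and $t_0\le x$,
$$(x\Lambda_j/\Lambda_m)^2=t_0\Lambda_j^3/\Lambda_m^2\le4t_0\big(\Lambda_m+\log_2^3(1/x)\big)\lesssim t_0\big(\Lambda_k+\ln^3(e^3/t_0)\big).$$
Thus $\Delta_{j,m}\lesssim\omega_k(t_0)$.

The function $\omega_k(t)$ is nondecreasing and $\omega_k(t)/t$ is nonincreasing. With (6), this gives $\Delta_{j,m}\le C_0\,\omega_k(J_{j,m})$ for an absolute constant $C_0$. The same two properties show that
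$$\Phi(t)=C_0\inf_{t'>0}\omega_k(t')(1+t/t')$$
lies between $C_0\omega_k$ and $2C_0\omega_k$. It is concave, nondecreasing and continuous at zero, so it is a modulus satisfying (7).

Apply Theorem 4.4(b) with $B=1$ to each of the two moduli. ∎

## B Proofs for Section 5

Each construction describes the item features. The items of every list are shuffled uniformly at random, together with their labels. An input consists of the features and a domain bit, and $g$ deletes the bit.

*Proof of Theorem 5.1.* (a) Consider a finitely supported law giving probability $q_n$ to the pair $(y^n,y'^n)$. Choose $r^n$ attaining $\Delta(y^n,y'^n)$ and $\tilde r^n$ attaining $J(y^n,y'^n)$.

In both domains, draw $n$ with probability $q_n$ and give item $i$ the feature $(n,i)$. Its label is $y^n_i$ on the source and $y'^n_i$ on the target. Then $W_1=0$. Let $h$ score this item as $-Mr_i^n$, and let $h'$ score it as $-M\tilde r_i^n$. As $M\to\infty$,
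$$\mathcal R_T(h\circ g)-\mathcal R_S(h\circ g)\to\mathbb E\Delta,\qquad\limsup\lambda_g^*\le\mathbb EJ.$$
Hence $\mathbb E\Delta\le\Psi(\mathbb EJ)$. Taking suprema gives $\Phi_{\mathcal Y}\le\Psi$ on $(0,\infty)$, and continuity gives it at zero.

(b) Let $\ell$ be even and $\mathcal Y=\mathcal Y_{\ell/2}$. Put $a=a(y)=(2y-\mathbf 1)/\sqrt\ell$, and define
$$u(r,y)=\mathbf 1[p_0(r)>p_{-wa(y)}(r)].$$
A ranking that puts all relevant items first has utility one. Indeed, each of its first $\ell/2$ choices is less likely under $p_{-wa}$ than under $p_0$, and each later choice is equally likely under both.

Item $i$ has label $y_i$ in both domains. Its feature is $(My_i,0)$ on the source and $(My_i,-wa_i)$ on the target. Use the Frobenius distance on lists. Let $h'$ output the first coordinates and $h$ the second.

Both heads are 1-Lipschitz. Every source list is at distance at least $w$ from every target list, so the coupling with $Y=Y'$ is optimal and $W_1=w$. The head $h'$ shows that $\lambda_g^*\to0$ as $M\to\infty$. By the definition of $u$,
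$$\mathcal R_T(h\circ g)-\mathcal R_S(h\circ g)=\mathrm{TV}(p_0,p_{-wa}).$$

Let $N=\sum_ia_i(1-E_i)$, and let $R$ sort the $E_i$. By (2),
$$\lim_{w\to0}\mathrm{TV}(p_0,p_{-wa})/w=\tfrac12\,\mathbb E\big|\mathbb E[N\mid R]\big|.$$
The permutation $R$ is uniform and independent of the order statistics $E_{(j)}$. With $\zeta_j=E_{(j)}-\mathbb EE_{(j)}$, we have $N-\mathbb E[N\mid R]=-\sum_ia_i\zeta_{R_i}$. Since $\sum_ia_i=0$ and $\sum_ia_i^2=1$, averaging over $R$ gives
$$\mathbb E\big(N-\mathbb E[N\mid R]\big)^2\le\frac1{\ell-1}\sum_{j=1}^\ell\operatorname{Var}E_{(j)}=\frac1{\ell-1}\sum_{n=1}^\ell\frac1n\longrightarrow0.$$
Here we used $\operatorname{Var}E_{(j)}=\sum_{n=\ell-j+1}^\ell n^{-2}$, which follows from the independence of exponential spacings.

The central limit theorem and $\mathbb EN^2=1$ give $\mathbb E|N|\to\sqrt{2/\pi}$. So the limit in $w$ above tends to $1/\sqrt{2\pi}$ as $\ell\to\infty$. Choose $\ell$ large and then $w$ small.

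(c) Distinct labels in $\mathcal Y_1$ have $J=1-u_2$ and $\Delta=B$, and equal labels have $\Delta=0$. Hence $\eta_\Phi=0$.

Give each item two real features, and let $d$ be twice the largest absolute difference between corresponding entries. The heads $h$ and $h'$ that output the first and second features then satisfy Assumption 4.3 with $L_o=1$. Before shuffling, the lists are as follows.

| | Relevant item | First features | Second features |
|---|---|---|---|
| Source | 1 | $(M,-M,0,\dots,0)$ | $(w/2,0,-M,\dots,-M)$ |
| Target | 2 | $(M,-M,0,\dots,0)$ | $(0,w/2,-M,\dots,-M)$ |

Using the same shuffle in both domains gives $W_1\le w$. As $M\to\infty$, we have $\mathcal R_S(h\circ g)\to0$ and $\mathcal R_T(h\circ g)\to B$. The head $h'$ gives
$$\limsup\lambda_g^*\le\frac{2(1-u_2)}{1+e^{w/2}}=(1-u_2)\big(1-\tanh(w/4)\big).$$
So the right side of Theorem 4.4(b) has limit superior at most $B\tanh(w/4)+B(1-\tanh(w/4))=B$, which is the limit of the left side. The theorem now forces both sides to tend to $B$, and $W_1$ to tend to $w$. ∎

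*Proof of Proposition 5.2.* Take sets $A,A'$ of size $j$ with $|A\setminus A'|=m\ge1$, where $j+m\le\ell$. Ranking their intersection first and their symmetric difference next shows that their labels have $J=J_{j,m}$. Ranking $A\setminus A'$ first and $A'\setminus A$ last gives $\Delta\ge m(c_m-c_{\ell-m+1})/D_j$. Mixing this pair with a pair of equal labels yields
$$\Phi_{\mathcal Y_j}(t)\ge\frac{m(c_m-c_{\ell-m+1})}{D_j}\,\min\{1,t/J_{j,m}\}.\tag{8}$$
For $j=k$, $m=1$ and $t\le J_{k,1}$, the right side is $\kappa_kt$. The reverse inequality follows from Steps 1 and 2 in the proof of Corollary 4.7. This proves the first claim.

For the second, monotonicity lets us assume $0<t\le1$. By (6) and (8) with $m=1$,
$$\Phi_{\mathcal Y_j}(t)\gtrsim\frac{\Lambda_j}j\min\{1,tj^2\Lambda_j\}\qquad(1\le j\le k).\tag{9}$$

*Case 1: $tk^2\Lambda_k\le1$.* Take $j=k$ in (9). Its right side is $k\Lambda_k^2t\ge\omega_k(t)$.

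*Case 2: $tk^2\Lambda_k>1$ and $\Lambda_k\le\ln^3(e^3/t)$.* Let $j\le k$ be the smallest positive integer with $tj^2\Lambda_j\ge1$. Then $tj^2\Lambda_j\le8$. Also $1/t\le j^3$, so $\Lambda_j\gtrsim\ln(e^3/t)$. By (9),
$$\Phi_{\mathcal Y_j}(t)\gtrsim\Lambda_j/j\gtrsim\sqrt{t\Lambda_j^3}\gtrsim\omega_k(t).$$

*Case 3: $\Lambda_k>\ln^3(e^3/t)$.* Here $\Lambda_k>27$ and $\ln(1/t)\le\Lambda_k/9$, so $k\ge2^{27}$ and $t\ge k^{-1/2}$. Put
$$j=\lfloor\sqrt k\rfloor,\qquad x=\min\{1,\sqrt{t\Lambda_k}\},\qquad m=\lfloor xj/2\rfloor.$$
Since $x\ge k^{-1/4}$, we have $xj/4\le m\le j/2$. Also $j+m\le\ell$ and $\Lambda_j\ge\Lambda_k/2$. By (6), $J_{j,m}\lesssim x^2/\Lambda_j\lesssim t$.

Moreover, $\ell-m+1\ge k/2$, which gives $c_{\ell-m+1}\le\frac23c_j$ for $k\ge2^{27}$. As $c_m\ge c_j$, inequality (8) yields
$$\Phi_{\mathcal Y_j}(t)\gtrsim\frac{mc_j}{D_j}\gtrsim x\ge\frac{\omega_k(t)}{\sqrt2}.\qquad∎$$
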